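\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\def \C {\mathfrak{C}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Maximizing supermodular functions\\ on partitions and embedded subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game in partition function form is a function on the lattice of embedded
subsets, which has $n^{(1-o(1))n}$ elements for $n$ players. We show that a
supermodular function on this lattice, or on the partition lattice, with integer
values of absolute value at most $M$, can be maximized deterministically with
$4^n(n+\log M)^{O(\log n)}$ evaluations and bit operations. Conversely,
$\Omega(2^n)$ evaluations are necessary, so that for integer values of polynomial
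bit length the complexity is $2^{\Theta(n)}$. For such values, deciding whether a
supermodular game has a nonempty optimistic core also has complexity
$2^{\Theta(n)}$. For real values in an interval of length 1 and infinitely many
$n$, even maximization up to an additive error of order $1/\log n$ needs
$2^{\Omega(n/\log^2n)}$ evaluations.
\end{abstract}

\section{Introduction}
Let $N$ be a set of $n$ players. Among the classical games $v:2^N\to\mathbb{R}$,
the convex (supermodular) ones are the best understood. Their core is nonempty
\cite{sha71}, and a coalition of maximum worth can be found from polynomially many
evaluations of $v$ \cite{gls81}.

When the worth of a coalition $S$ depends on how the other players are grouped,
it becomes a function $v(S,\pi)$ of $S$ and of a partition $\pi\ni S$
\cite{thlu63}. Grabisch \cite{gra10} proved that these pairs, together with a
bottom element, form a lattice, and used it to define supermodular games in
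partition function form. Its interval above any atom is the partition lattice,
the domain of the global games of Gilboa and Lehrer \cite{gile91}. Grabisch also
showed that for $n>2$ the lattice is not modular and carries no additive game
except zero. The polyhedral theory of convex games rests on additive games. It is
therefore unclear whether supermodularity still helps in finding an optimal
embedded coalition or a stable payoff vector, or whether one has to inspect
essentially all the $n^{(1-o(1))n}$ values.

Known algorithms do not settle this. A function of the form
$\sum_{S\in\pi}w(S)$ can be maximized over partitions in $O(3^n)$ steps
\cite{yeh86}, and in polynomial time if $w$ is supermodular (see \cite{nar91}),
but this form excludes externalities. Supermodular maximization on products of
nondistributive lattices was studied by Krokhin and Larose \cite{krla08},
Kuivinen \cite{kui11} and Fujishige et al.\ \cite{fkmtt22}, and Mizutani
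\cite{miz26} has recently solved it for all products of modular lattices. These
algorithms treat each factor as an explicit list of elements. The partition lattice
is not a product, and its size is the whole difficulty. We know of no
earlier bound of the form $2^{O(n)}$ for general supermodular functions on it.

We prove the following results, in the model where functions are given by an
evaluation oracle.
\begin{enumerate}
\item A supermodular function on partitions or on embedded subsets, with integer
  values in $[-M,M]$, can be maximized in time $4^n(n+\log M)^{O(\log n)}$
  (Section~\ref{sec:max}). The proof covers the partition lattice by about $2^n$
  sublattices, each a product of two lattices of half the height. Nested
  maximization over the two factors would multiply their costs and gain nothing.
  The main step is to show that polynomially many maximizations inside
  single factors suffice, whatever the size of the factors
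  (Section~\ref{sec:prod}).
\item Exact maximization needs $\Omega(2^n)$ evaluations, even for integer values
  in $[-n,n]$. For real values in $[-1,0]$ and infinitely many $n$, an additive
  error of order $1/\log n$ still needs $2^{\Omega(n/\log^2n)}$ evaluations
  (Section~\ref{sec:low}).
\item For supermodular games with integer values in $[-M,M]$, nonemptiness of the
  optimistic core can be decided in time $5^n(n+\log M)^{O(\log n)}$. It needs
  $\Omega(3^n/\sqrt n)$ evaluations when $M\geq 3n$ (Section~\ref{sec:core}).
\end{enumerate}

\section{Background on partitions and embedded subsets}\label{sec:back}
All lattices are finite, with bottom $\bot$ and top $\top$, and logarithms are in
base 2. A function $f$ on a lattice is \emph{supermodular} if
$f(x\vee y)+f(x\wedge y)\geq f(x)+f(y)$ for all $x,y$, and \emph{submodular} if $-f$ is
supermodular. The \emph{unanimity function} $u_x$, which is 1 on $[x,\top]$ and 0
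elsewhere, is supermodular.

We write $\Pi(N)$ or $\Pi(n)$ for the lattice of partitions of $N$, ordered by
refinement. For $\emptyset\neq S\subseteq N$, let $\pi_S^\bot$ and $\pi_S^\top$ be the
finest and the coarsest partitions having $S$ as a block. An \emph{embedded subset}
is a pair $(S,\pi)$ with $S\in\pi\in\Pi(n)$. The set $\C(n)$ of these pairs is
ordered componentwise, and adding a bottom gives the lattice $\C(n)_\bot$. A
\emph{game} is a function $v$ on $\C(n)_\bot$ with $v(\bot)=0$. To \emph{maximize} a
game means to maximize it over $\C(n)$. We use the following facts
\cite{aig79,gra10,ros16}.
\begin{enumerate}
\item[(a)] Every interval of $\Pi(n)$ is isomorphic, in an explicit way, to a product
  of partition lattices. The rank $r(\pi):=n-|\pi|$ is submodular.
\item[(b)] $\C(n)$ is the union of the $n$ intervals $[x,\top]$ with $x$ an atom of
  $\C(n)_\bot$, and each of them is isomorphic to $\Pi(n)$. The rank, given by
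  $r(S,\pi):=n-|\pi|+1$ and $r(\bot):=0$, is submodular on $\C(n)_\bot$.
\item[(c)] Adding a new player to the block $S$ maps $\C(n)$ bijectively onto the
  partitions of $n+1$ players in which the new player is not alone. This map
  preserves joins, and it preserves the meets that are different from $\bot$.
\end{enumerate}

The next inequality is the lattice form of Edmonds' greedy bound; see also
\cite[Lemma 3.1]{miz26}.
\begin{lemma}\label{lem:chain}
Let $f$ be supermodular, $c_0\leq\cdots\leq c_k$, and $z\in[c_0,c_k]$. Then
\[
f(z)-f(c_0)\leq\sum_{j=1}^k\Big(f\big((z\wedge c_j)\vee c_{j-1}\big)-f(c_{j-1})\Big).
\]
\end{lemma}
\begin{proof}
By supermodularity applied to $z\wedge c_j$ and $c_{j-1}$, the $j$th term is at
least $f(z\wedge c_j)-f(z\wedge c_{j-1})$.
\end{proof}

If $f$ is supermodular on a product $L_1\times L_2$, then each section
$f(\cdot,y)$ is supermodular, and $f(\cdot,y')-f(\cdot,y)$ is nondecreasing whenever
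$y\leq y'$. The same holds with the factors exchanged.

\section{Functions on a product of two lattices}\label{sec:prod}
\begin{definition}
A \emph{weight} on a lattice is a strictly increasing, supermodular,
integer-valued function $\rho$ with $\rho(\bot)=0$.
\end{definition}
Weights will take the place of the missing additive games. In this section $L_1$
and $L_2$ are arbitrary lattices with weights, both denoted by $\rho$, and $m,M\geq1$
are given integers. We assume that $\rho(\top_{L_1})+\rho(\top_{L_2})\leq m$, and that
$f:L_1\times L_2\to\mathbb{Z}$ is supermodular with $|f|\leq M$.

\begin{definition}
A \emph{subproblem} asks for a maximizer, over an interval of $L_1$, of a function
$\sum_jk_jf(\cdot,y^j)+\lambda\rho$, or for the same with the factors exchanged. Here
the sum has at most $m+1$ terms, the $k_j$ and $\lambda$ are nonnegative integers,
and the function has absolute value at most $80m^3M^2$.
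\end{definition}
The function in a subproblem is again supermodular and integer-valued.

\begin{theorem}\label{th:prod}
A maximizer of $f$ can be found deterministically by solving
$O(m^8\log^2(2mM))$ subproblems. The remaining work consists of a number of
evaluations of $f$ and $\rho$, and of bit operations, polynomial in $m$ and
$\log M$.
\end{theorem}

We keep a chain in each factor and place its steps at integer positions. The
positions determine a family of chains of $L_1\times L_2$, and hence an upper bound on
$f$ by Lemma~\ref{lem:chain}. We then push the steps that make this bound large to
the right, changing the two chains as we go. In the end either the bound proves that
$\top$ is optimal, or a gap opens between the positions and the lattice can be
reduced. The use of a threshold, a quadratic potential and a gap is modelled on the
algorithm of Iwata and Orlin for set functions \cite{iwor09}. The parameter $\lambda$
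is used as in the theory of principal partitions \cite{nar91}, and the averaging
over a window resembles spatial coupling in coding theory \cite{kru11}.

\subsection{Configurations}
A \emph{piece} is a pair $I=([a,b],g)$, where $[a,b]$ is an interval of $L_1$ or
$L_2$ and $g$ is supermodular on it. It is \emph{proper} if $a<b$. For real
$\lambda\geq0$ put $g^\lambda:=g+\lambda\rho$ and
\[
A_I(\lambda):=\max_{[a,b]}g^\lambda-g^\lambda(a),\qquad
B_I(\lambda):=\max_{[a,b]}g^\lambda-g^\lambda(b).
\]
These functions are nonnegative, and they vanish if $I$ is not proper. They have
three further properties.
\begin{enumerate}
\item[(P1)] $B_I$ is convex and piecewise affine. Its slopes are integers between
  $\rho(a)-\rho(b)$ and 0, and they are at most $-1$ wherever $B_I>0$.
\item[(P2)] If $I$ is cut at $c\in[a,b]$ into $J=([a,c],g)$ and $K=([c,b],g)$, then
  $A_I\leq A_J+A_K$ and $B_I\leq B_J+B_K$.
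\item[(P3)] If $J=([a,b],\tilde g)$ is a piece and $\tilde g-g$ is nondecreasing, then
  $A_I\leq A_J$ and $B_I\geq B_J$.
\end{enumerate}
Properties (P1) and (P3) follow from the definitions. In (P2), the first inequality is
Lemma~\ref{lem:chain} for $g^\lambda$ and the chain $a\leq c\leq b$. The second
follows because $A-B$ is additive under cutting.

Fix the constants
\[
\kappa:=4mM,\qquad R:=4m^2\kappa=16m^3M.
\]
\begin{definition}
A \emph{configuration} is a pair of nondecreasing sequences $(x_t)_{t\in\mathbb{Z}}$
in $L_1$ and $(y_t)_{t\in\mathbb{Z}}$ in $L_2$, equal to $\bot$ for $t<0$ and to $\top$
for large $t$. Its two \emph{segments at position $t$} are the pieces
$([x_{t-1},x_t],g_t)$ and $([y_{t-1},y_t],g'_t)$, where
\[
g_t:=\sum_{s=t-R}^{t-1}f(\cdot,y_s),\qquad g'_t:=\sum_{s=t}^{t+R-1}f(x_s,\cdot).
\]
Its \emph{excess} is $E(\lambda):=\sum_IB_I(\lambda)$, the sum being over all segments.
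The configuration is \emph{admissible} if $A_I(0)=0$ for every segment $I$ at a
position $t\geq1$.
\end{definition}
There are at most $m$ proper segments, and we store a configuration as the list of
their intervals and positions. By (P1), $E$ is convex, with integer slopes in
$[-m,0]$ that are at most $-1$ where $E>0$. Hence the \emph{potential}
$P:=\int_0^\infty E(\lambda)\,d\lambda$ satisfies
\begin{equation}\label{eq:pot}
\frac{E(0)^2}{2m}\leq P\leq\frac{E(0)^2}{2}.
\end{equation}

\begin{proposition}\label{prop:cert}
Consider a configuration.
\begin{enumerate}
\item[(i)] The difference $\sum_IA_I(\lambda)-E(\lambda)$ does not depend on the
  configuration.
\item[(ii)] If $E(0)<R$, then $\top$ maximizes $f$.
\item[(iii)] If the configuration is admissible and has a proper segment at a position
  greater than $mR$, then one can read from it an element $c<\top$ of $L_1\times L_2$
  such that $[\bot,c]$ contains a maximizer of $f$.
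\end{enumerate}
\end{proposition}
\begin{proof}
For $\theta=0,\ldots,R-1$, let $C_\theta$ be the following chain from $\bot$ to $\top$
in $L_1\times L_2$:
\[
\cdots\leq(x_{t-1},y_{t-\theta-1})\leq(x_t,y_{t-\theta-1})\leq(x_t,y_{t-\theta})\leq\cdots
\]
Each segment gives one step of $C_\theta$. Along $[x_{t-1},x_t]$ the second coordinate
is $y_{t-\theta-1}$, and along $[y_{t-1},y_t]$ the first coordinate is $x_{t+\theta}$.
Summing the corresponding sections of $f$ over $\theta$ gives $g_t$ and $g'_t$.

(i) We have $A_I(\lambda)-B_I(\lambda)=g^\lambda(b)-g^\lambda(a)$. Telescoping along each
$C_\theta$ gives
\begin{equation}\label{eq:tel}
\sum_IA_I(\lambda)-E(\lambda)=R\big(f(\top)-f(\bot)\big)
+\lambda\big(\rho(\top_{L_1})+\rho(\top_{L_2})\big).
\end{equation}

(ii) Let $z=(z_1,z_2)$. Apply Lemma~\ref{lem:chain} to each $C_\theta$ and add the
results. A segment $I=([a,b],g)$ of $L_i$ contributes
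$g((z_i\wedge b)\vee a)-g(a)\leq A_I(0)$. Thus $R(f(z)-f(\bot))\leq\sum_IA_I(0)$, and
by (\ref{eq:tel}), $R(f(z)-f(\top))\leq E(0)<R$. As $f$ is integer-valued,
$f(z)\leq f(\top)$.

(iii) At most $m-1$ proper segments have their position in $\{1,\ldots,mR\}$. So for
some $u\in\{0,R,\ldots,(m-1)R\}$ there is none at the positions $u+1,\ldots,u+R$. Put
$c:=(x_u,y_u)<\top$. Since $c=(x_{u+\theta},y_u)$, it lies on every $C_\theta$. The
proper steps of $C_\theta$ above $c$ come exactly from the proper segments at positions
greater than $u$. Applying the argument of (ii) to these parts of the chains, and
using admissibility, we get $f(z)\leq f(c)$ for all $z\geq c$. For arbitrary $z$ it
follows that
\[
f(z\wedge c)\geq f(z)+f(c)-f(z\vee c)\geq f(z).\qedhere
\]
\end{proof}

\subsection{Moves}
Suppose that a second configuration, whose data carry a tilde, satisfies
\begin{equation}\label{eq:inter}
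x_{t-1}\leq\tilde x_t\leq x_t,\qquad y_{t-1}\leq\tilde y_t\leq y_t\qquad\text{for all }t.
\end{equation}
Then the two functions
\begin{equation}\label{eq:diff}
\begin{aligned}
g_t-\tilde g_t&=\sum_{s=t-R}^{t-1}\big(f(\cdot,y_s)-f(\cdot,\tilde y_s)\big),\\
\tilde g_{t+1}-g_t&=\sum_{s=t-R}^{t-1}\big(f(\cdot,\tilde y_{s+1})-f(\cdot,y_s)\big)
\end{aligned}
\end{equation}
are nondecreasing. A term of the first sum vanishes unless $y_{s-1}<y_s$, and a term
of the second vanishes unless $y_s<y_{s+1}$. So each sum has at most $m$ nonzero terms,
and any two of its values differ by at most $4mM=\kappa$. The same statements hold
for $g'$.

\begin{definition}
Let $\eta\geq\kappa$. An \emph{$\eta$-move} chooses, simultaneously for all $t$, a
maximizer $\tilde x_t$ of $g_t+\eta\rho$ on $[x_{t-1},x_t]$ and a maximizer $\tilde y_t$
of $g'_t+\eta\rho$ on $[y_{t-1},y_t]$, and takes these sequences as the new
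configuration.
\end{definition}
Such a move satisfies (\ref{eq:inter}). It divides the segment
$I=([x_{t-1},x_t],g_t)$ into a \emph{lower part} and an \emph{upper part},
\[
I^-:=([x_{t-1},\tilde x_t],\tilde g_t),\qquad I^+:=([\tilde x_t,x_t],\tilde g_{t+1}).
\]
The lower part stays at position $t$ and the upper part goes to position $t+1$. More
precisely, cutting the new segment $([\tilde x_{t-1},\tilde x_t],\tilde g_t)$ at
$x_{t-1}$ gives the upper part of the old segment at $t-1$ and the lower part of the
old segment at $t$. We use the same terms for $L_2$.

\begin{proposition}\label{prop:move}
An $\eta$-move has the following properties.
\begin{enumerate}
\item[(i)] For every segment $I$, we have $A_{I^-}\leq A_I$ and $B_{I^+}\leq B_I$.
\item[(ii)] $B_{I^-}(\lambda)=0$ for $\lambda\geq\eta+\kappa$, and
  $A_{I^+}(\lambda)=0$ for $0\leq\lambda\leq\eta-\kappa$.
\item[(iii)] $\tilde E(\lambda)\leq E(\lambda)$ for all $\lambda\geq0$ with
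  $|\lambda-\eta|\geq\kappa$.
\item[(iv)] The move preserves admissibility.
\end{enumerate}
\end{proposition}
\begin{proof}
We write (i) and (ii) for $L_1$, with $z:=\tilde x_t$. The case of $L_2$ is identical.

(i) Lowering the top of an interval does not increase $A$, and raising its bottom does
not increase $B$. Now apply (P3) and (\ref{eq:diff}).

(ii) If $x_{t-1}\leq w<z$, then $\rho(z)-\rho(w)\geq1$, so
\[
\tilde g_t(w)-\tilde g_t(z)\leq g_t(w)-g_t(z)+\kappa
\leq(\eta+\kappa)\big(\rho(z)-\rho(w)\big).
\]
If $z<w\leq x_t$, then in the same way
\[
\tilde g_{t+1}(w)-\tilde g_{t+1}(z)\leq g_t(w)-g_t(z)+\kappa
\leq-(\eta-\kappa)\big(\rho(w)-\rho(z)\big).
\]

(iii) For $\lambda\geq\eta+\kappa$, (P2), (i) and (ii) give
$\tilde E(\lambda)\leq\sum_I(B_{I^-}(\lambda)+B_{I^+}(\lambda))\leq E(\lambda)$. For
$\lambda\leq\eta-\kappa$, they show in the same way that $\sum_IA_I(\lambda)$ does not
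increase, and Proposition~\ref{prop:cert}(i) applies.

(iv) A new segment at a position $t\geq1$ is cut into an upper part, for which $A(0)=0$
by (ii), and the lower part of an old segment at $t$, for which $A(0)=0$ by (i).
Conclude by (P2).
\end{proof}

\subsection{Phases}
One move makes little progress when $M$ is large. We group many moves into a phase,
and show that most of them can be performed in bulk.

\begin{proposition}\label{prop:phase}
From an admissible configuration with $R\leq E(0)\leq4RM$, one can compute with
$O(m^3\log(2mM))$ subproblems an admissible configuration such that $\tilde E\leq E$
on $[0,\infty)$, and such that either some proper segment has position greater than $mR$,
or
\[
\tilde P\leq\Big(1-\frac1{64m^4}\Big)P.
\]
\end{proposition}
\begin{proof}
\emph{Choice of $\eta$.} Let $\gamma:=\lfloor E(0)/(4m^2)\rfloor$. Then
$\gamma\geq\kappa$ and $\gamma\geq E(0)/(8m^2)$. Since $4m\gamma\leq E(0)/m$, the function
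$E$ is positive on $(0,4m\gamma)$. Its slopes there belong to $\{-m,\ldots,-1\}$, so it
has at most $m-1$ breakpoints there. Hence $E$ is affine on one of the $m$ intervals
$[4j\gamma,4(j+1)\gamma]$, $0\leq j<m$. By convexity, we find such an interval by
evaluating $E$ at $0,2\gamma,\ldots,4m\gamma$, which takes $O(m^2)$ subproblems. Write it
as $W=[\eta-2\gamma,\eta+2\gamma]$.

Every value of $\lambda$ used in the computation is an integer in $[0,E(0)/m]$. Thus
$|g^\lambda|\leq RM+E(0)\leq80m^3M^2$ for every segment, as the definition of a
subproblem requires.

\emph{The phase.} Put a mark on each proper segment. Then perform $\eta$-moves as long as
fewer than $mR+1$ have been made and every unmarked segment $I$ has $B_I(\eta)=0$. In a
segment $I=([a,b],g)$ the maximizer is chosen as follows:
\begin{itemize}
\item $b$, if $I$ is unmarked;
\item $a$, if $I$ is marked and $A_I(\eta)=0$;
\item the solution returned by the subproblem, otherwise.
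\end{itemize}
With each move, every mark passes to the next position in its factor. At least one move
is made, and the final configuration is admissible by
Proposition~\ref{prop:move}(iv).

\emph{Progress.} Let $E$ and $\tilde E$ be the excesses at the start and at the end of the
phase. By Proposition~\ref{prop:move}(iii), $\tilde E\leq E$ outside
$(\eta-\kappa,\eta+\kappa)$. The inequality also holds inside, because $\tilde E$ is convex
and $E$ is affine on $W$. So $D:=E-\tilde E$ is nonnegative, has integer slopes, and is
concave on $W$. There are two cases.

Suppose that at the end an unmarked segment $I$ has $B_I(\eta)>0$. Before the last move,
the preceding position in its factor was unmarked, so the upper part that $I$ received is
a single point. Thus $I$ is a lower part, and $B_I(\eta+\kappa)=0$ by
Proposition~\ref{prop:move}(ii). The first zero $\lambda^*$ of $B_I$ lies in
$(\eta,\eta+\gamma]$. It is a breakpoint of $B_I$, hence of the sum of convex functions
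$\tilde E$, hence of $D$. Therefore $D$ has slope at least 1 throughout
$[\lambda^*-\gamma,\lambda^*]$, or slope at most $-1$ throughout
$[\lambda^*,\lambda^*+\gamma]$; both intervals lie in $W$. As $D\geq0$, we obtain
$\int D\geq\gamma^2/2$.

Otherwise $mR+1$ moves have been made, and all marks have positions greater than $mR$. If a
marked segment is proper, the first alternative of the statement holds. If none is, then
$\tilde E(\eta)=0$. Then $D=E$ on $[\eta,\eta+\gamma]$, with slope at most $-1$, and again
$\int D\geq\gamma^2/2$.

Whenever $\int D\geq\gamma^2/2$, inequality (\ref{eq:pot}) gives
\[
P-\tilde P\geq\frac{E(0)^2}{128m^4}\geq\frac{P}{64m^4}.
\]

\emph{Cost.} In one move, the interval carrying a mark in $L_1$ changes from $[x_{t-1},x_t]$
to $[\tilde x_t,\tilde x_{t+1}]$, and similarly in $L_2$. By (\ref{eq:inter}) neither
endpoint decreases. There are at most $m$ marks, and each endpoint can increase at most $m$
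times. So at most $2m^2$ moves change the interval of some mark. Call the other moves
\emph{translations}. A translation advances the marked intervals by one position, leaves
the proper unmarked intervals where they are, and creates no other proper segment.

If fewer than $mR+1$ moves have been made, the next move takes place and is a translation
exactly when the following three conditions hold:
\begin{enumerate}
\item[(T1)] no mark is immediately followed, in its factor, by a proper unmarked segment;
\item[(T2)] $A_I(\eta)=0$ for every marked segment $I$;
\item[(T3)] $B_I(\eta)=0$ for every unmarked segment $I$.
\end{enumerate}
Consider the configurations obtained by advancing all marked intervals by
$\tau=0,1,\ldots,\tau_0$ positions, where $\tau_0$ is the first value at which (T1) fails or
the total of $mR+1$ moves is reached. The number $\tau_0$ is computed from the positions
alone. Consecutive configurations in this list satisfy (\ref{eq:inter}). By
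(\ref{eq:diff}) and (P3), $A_I(\eta)$ is nondecreasing in $\tau$ for each marked interval,
and $B_I(\eta)$ is nondecreasing in $\tau$ for each proper unmarked interval. Once (T2) or
(T3) fails, it therefore keeps failing.

So the length of the current run of translations can be found by binary search, with
$O(\log(mR))$ tests of at most $m$ subproblems each. After this run the phase ends, or
a move that is not a translation is made with at most $m$ subproblems. There are at most
$2m^2+1$ runs, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prod}]
Start with $x_t=\top$ and $y_t=\top$ for all $t\geq0$. This configuration is admissible and
has at most two proper segments, so $E(0)\leq4RM$ and $P\leq8R^2M^2$. Apply
Proposition~\ref{prop:phase} until $E(0)<R$ or some proper segment has position greater than
$mR$. While $E(0)\geq R$ we have $P\geq R^2/(2m)$ by (\ref{eq:pot}). Hence this takes
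$O(m^4\log(2mM))$ phases.

By Proposition~\ref{prop:cert}, either $\top$ is a maximizer, or we obtain
$c=(c_1,c_2)<\top$ and may start again on $[\bot,c_1]\times[\bot,c_2]$, with the same $m$
and $M$. Each restart lowers the total weight of the two tops, so there are at most $m$
restarts. This gives $O(m^8\log^2(2mM))$ subproblems in all. Proper segments and marks have
positions at most $2mR+1$, and all integers used have $O(\log(2mM))$ bits, so the remaining
work is polynomial.
\end{proof}

\section{Maximization on $\Pi(n)$ and $\C(n)$}\label{sec:max}
Let $S\cup T=N$ and $S\cap T=\{o\}$. For $\sigma\in\Pi(S)$ and $\tau\in\Pi(T)$, let
$\sigma*\tau\in\Pi(N)$ be obtained by taking the blocks of both partitions and merging the
two that contain $o$.

\begin{proposition}\label{prop:glue}
\begin{enumerate}
\item[(i)] The map $(\sigma,\tau)\mapsto\sigma*\tau$ is an isomorphism from
  $\Pi(S)\times\Pi(T)$ onto a sublattice of $\Pi(N)$.
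\item[(ii)] Fix $q\in\{0,\ldots,n-1\}$. The sublattices obtained with $|S|=q+1$ cover
  $\Pi(N)$, and there are at most $n2^{n-1}$ of them.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The restrictions of $\sigma*\tau$ to $S$ and $T$ are $\sigma$ and $\tau$, so the map is
injective. Players $i\in S$ and $j\in T$ share a block exactly when $i$ is with $o$ in
$\sigma$ and $j$ is with $o$ in $\tau$. These two facts show that meets are preserved. Joins
are preserved because $\sigma*\tau$ is the join of $\sigma$ and $\tau$, each completed by
singletons.

(ii) Given $\pi$, list the players block after block. Let $o$ be the $(q+1)$th player, let
$S$ consist of $o$ and the players before it, and let $T$ consist of $o$ and the players after
it. Every block not containing $o$ lies in $S$ or in $T$, so $\pi=\pi|_S*\pi|_T$. The pair
$(S,T)$ is determined by $o$ and $S\setminus\{o\}$.
\end{proof}

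We now come to the main result. The halving recursion has the same shape as the one of
Gurevich and Shelah for Hamiltonian paths \cite{gush87}. There the two halves are
independent, whereas here they interact and Theorem~\ref{th:prod} is needed to separate them.

\begin{theorem}\label{th:main}
Let $n\geq2$. Given an integer $M\geq1$ and an evaluation oracle for a supermodular function on
$\Pi(n)$, or a supermodular game on $\C(n)_\bot$, with integer values in $[-M,M]$, a
maximizer can be found deterministically with
\[
4^n(n+\log M)^{O(\log n)}
\]
evaluations and bit operations, and with space polynomial in $n$ and $\log M$.
\end{theorem}
\begin{proof}
By fact (b) it is enough to treat $\Pi(n)$. We treat more generally a product
$L=\Pi(N_1)\times\cdots\times\Pi(N_k)$, of height $h=\sum_j(|N_j|-1)$. By fact (a), intervals
of such lattices are of the same form. The number of unordered pairs of players that share a
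block, summed over the factors, is a weight on $L$. Indeed, the set of these pairs for a meet
is the intersection of the two sets, and for a join it contains their union. This weight is at
most $h^2$.

If $h\leq1$, then $L$ has at most two elements and we evaluate them. Otherwise choose $j$ and
$q\in\{0,\ldots,|N_j|-1\}$ with $\sum_{i<j}(|N_i|-1)+q=\lfloor h/2\rfloor$. By
Proposition~\ref{prop:glue} applied to $N_j$, the lattice $L$ is covered by at most $(h+1)2^h$
sublattices of the form $L_1\times L_2$, where
\[
L_1=\prod_{i<j}\Pi(N_i)\times\Pi(S),\qquad L_2=\Pi(T)\times\prod_{i>j}\Pi(N_i).
\]
Both factors have height at most $\lceil h/2\rceil$. We maximize the function on each of these
sublattices by Theorem~\ref{th:prod}, with $m=h^2$, solving the subproblems recursively. The
best of the results is a maximizer on $L$.

Now start from $L=\Pi(n)$. At depth $d$ the heights are at most $\lceil n/2^d\rceil$, so the
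recursion has depth at most $\lceil\log n\rceil$. The functions at depth $d$ are bounded by
$M_d$, where $M_0=M$ and $M_{d+1}=80n^6M_d^2$. Thus $80n^6M_d=(80n^6M)^{2^d}$, and
$\log M_d=O(n\log(nM))$ at all depths. A call at depth $d$ therefore makes at most
\[
2^{\lceil n/2^d\rceil}(n+\log M)^{O(1)}
\]
recursive calls, evaluations of its own function, and other operations. The product of these
bounds over all depths is $4^n(n+\log M)^{O(\log n)}$. One evaluation at depth $d$ takes at most
$(n^2+1)^d=n^{O(\log n)}$ evaluations of the original function, which does not change the form
of the bound. Each active call stores one sublattice, a bounded number of configurations, the
description of its function and its best element, so the space is polynomial.
\end{proof}

The bound is $4^{n+o(n)}$ when the values have polynomially many bits, and more generally when
they have $2^{o(n/\log n)}$ bits.

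\section{Lower bounds}\label{sec:low}
The lower bounds hold for randomized algorithms that succeed with probability at least $2/3$,
and they count evaluations only. We use the usual method of hiding a random structure, as in
\cite{fmv11}.

\begin{lemma}\label{lem:hide}
Let $f_0$ be a fixed function and $f_X$ a random function such that
$\Pr[f_X(z)\neq f_0(z)]\leq p$ for every $z$. Consider an algorithm making at most $q$ evaluations.
\begin{enumerate}
\item[(i)] On input $f_X$, it outputs a point where $f_X\neq f_0$ with probability at most
  $(q+1)p$.
\item[(ii)] Its probabilities of accepting $f_0$ and $f_X$ differ by at most $qp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm and run it on $f_0$. The run on $f_X$ is the same unless
the functions differ at one of the points queried. Apply the union bound to these points, and for
(i) also to the output.
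\end{proof}

\begin{proposition}\label{prop:exact}
Maximizing a supermodular function on $\Pi(n)$, or a supermodular game on $\C(n)_\bot$, needs
$\Omega(2^n)$ evaluations, even when the values are integers in $[-n,n]$.
\end{proposition}
\begin{proof}
Let $h$ be the height of the lattice and $X$ a uniformly random co-atom. There are $2^{n-1}-1$
co-atoms in $\Pi(n)$ and $2^n-2$ in $\C(n)_\bot$. The functions $f_0:=(h+1)u_\top-r$ and
$f_X:=(h+1)u_X-r$ are supermodular and differ only at $X$. Moreover $f_X(X)=2$, and $f_X\leq1$
elsewhere. Apply Lemma~\ref{lem:hide}(i).
\end{proof}

In this example $\top$ is nearly optimal, so one might hope for a fully polynomial approximation
scheme. The next result excludes this.

\begin{theorem}\label{th:approx}
Let $n$ be even. For supermodular functions on $\Pi(n)$ with real values in $[-1,0]$, finding a
point whose value is within $1/(5\log n)$ of the maximum needs $2^{\Omega(n/\log^2n)}$ evaluations.
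The same holds for supermodular games on $\C(n-1)_\bot$ with real values in $[-1,0]$.
\end{theorem}
\begin{proof}
Let $n$ be large, $\ell:=\log n$ and $\beta:=1/(200\ell^2)$. Let $X$ be a uniformly random partition
of $N$ into pairs, and let $c_X(\pi)$ be the number of these pairs that $\pi$ separates. Put
$H(\pi):=\frac12\sum_{S\in\pi}|S|\log(n/|S|)$ and
\[
F_1:=r,\qquad F_2(\pi):=r(\pi\vee X)-\frac n2+\beta\Big(c_X(\pi)-\frac n8\Big),\qquad F_3:=\beta H.
\]
Define $F_X:=\min(F_1,F_2,F_3)$ and $F_0:=\min(F_1,F_3)$.

\emph{$F_X$ is submodular.} First, each $F_i$ is submodular. For $r(\cdot\vee X)$, this holds because
$r$ is submodular and nondecreasing. The function $c_X$ is a constant minus a sum of unanimity
functions. The number $2H(\pi)/n$ is the entropy of the block containing a uniformly random player.
The block in $\pi\wedge\sigma$ is equivalent to the pair of blocks in $\pi$ and $\sigma$, and the
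block in $\pi\vee\sigma$ is determined by either of them. So the submodularity of $H$ is the
nonnegativity of a conditional mutual information.

Next, $F_1-F_2$ and $F_2-F_3$ are nondecreasing. To see this, merge two blocks of sizes $a\leq b$.
Then $r$ increases by 1, $r(\cdot\vee X)$ increases by 0 or 1, and $c_X$ decreases by a number in
$[0,a]$. Also $H$ decreases by at least $a$, because the binary entropy of $p\leq1/2$ is at least $2p$.

We conclude by an argument of Lov\'asz \cite{lov83}. Suppose that $F_X(\pi)=F_i(\pi)$ and
$F_X(\sigma)=F_j(\sigma)$, with $1\leq i\leq j\leq3$. Since $F_i-F_j$ is nondecreasing,
\[
F_i(\pi)+F_j(\sigma)\geq F_i(\pi\wedge\sigma)+F_i(\pi\vee\sigma)-(F_i-F_j)(\sigma)
\geq F_i(\pi\wedge\sigma)+F_j(\pi\vee\sigma),
\]
and the last expression is at least $F_X(\pi\wedge\sigma)+F_X(\pi\vee\sigma)$.

\emph{A fixed query rarely sees $X$.} Fix $\pi$, put $k:=\lceil\beta n\ell\rceil$, and fix
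$\pi'\leq\pi$ of rank $\min(r(\pi),k)$. The union $U$ of the blocks of $\pi'$ that are not singletons
satisfies $|U|\leq2k\leq3\beta n\ell$. Suppose that at most $\beta n/8$ pairs of $X$ lie in $U$. Every
other pair has a member that is alone in $\pi'$. Joining these disjoint pairs to $\pi'$ one at a time
raises the rank each time. Hence $r(\pi\vee X)\geq r(\pi')+n/2-\beta n/8$, and
\[
F_2(\pi)\geq r(\pi')+\beta\big(c_X(\pi)-n/4\big).
\]
If $r(\pi)\geq k$, this is at least $\beta n(\ell-1/4)\geq\beta n\ell/2\geq F_3(\pi)$. If $r(\pi)<k$, then
$\pi'=\pi$ and $c_X(\pi)\geq n/2-\beta n/8\geq n/4$, so $F_2(\pi)\geq F_1(\pi)$. In both cases
$F_X(\pi)=F_0(\pi)$.

Generate $X$ by pairing consecutive entries of a random permutation, and let $j:=\lceil\beta n/8\rceil$.
The probability that $U$ contains at least $j$ pairs is at most
\[
\binom{n/2}{j}\Big(\frac{|U|}{n}\Big)^{2j}\leq\Big(\frac{en}{2j}\cdot9\beta^2\ell^2\Big)^j
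\leq(36e\beta\ell^2)^j\leq2^{-j}.
\]
Therefore $\Pr[F_X(\pi)\neq F_0(\pi)]\leq2^{-n/(1600\ell^2)}$.

\emph{Conclusion.} We have $-\beta n/8\leq F_X\leq\beta n\ell/2$ and $F_X(X)=-\beta n/8$, whereas
$F_0\geq0$. Put
\[
f_X:=-\frac{F_X+\beta n/8}{\beta n(\ell/2+1/8)},
\]
and define $f_0$ from $F_0$ in the same way. Then $f_X$ is supermodular, takes values in $[-1,0]$, and
vanishes at $X$. On the other hand $f_0\leq-1/(4\ell+1)<-1/(5\ell)$ everywhere. So every correct output is a
point where $f_X\neq f_0$, and Lemma~\ref{lem:hide}(i) gives the bound.

For games, transport $f_X$ and $f_0$ to $\C(n-1)$ by fact (c), and give $\bot$ the value 0. Since
$f_X\leq0$, this can only increase the value at a meet, so the game obtained from $f_X$ is supermodular.
The partition $X$ has no singleton, so it corresponds to an embedded subset. The same argument applies.
\end{proof}

\section{The core of supermodular games}\label{sec:core}
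In partition function form, the core depends on what a deviating coalition expects from the other players;
see for instance \cite{fuya99}. The pairs $(S,\pi_S^\bot)$ and $\bot$ form a Boolean sublattice of
$\C(n)_\bot$. So if $v$ is supermodular, $S\mapsto v(S,\pi_S^\bot)$ is a classical convex game, and Shapley's
theorem \cite{sha71} settles the case where the other players are expected to stay alone. We consider payoff
vectors that are stable under every expectation.

\begin{definition}
The \emph{optimistic core} of a game $v$ is the set of $x\in\mathbb{R}^N$ with $x(N)=v(\top)$ and
$x(S)\geq v(S,\pi)$ for all $(S,\pi)\in\C(n)$, where $x(S):=\sum_{i\in S}x_i$.
\end{definition}
For general games, deciding whether this set is nonempty takes $\Omega(|\C(n)|)$ evaluations. Indeed, it is
nonempty for the zero game, and it becomes empty when the value of any one embedded subset other than $\top$
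is raised to 1.

\begin{theorem}\label{th:core}
Let $n\geq3$, and consider supermodular games on $\C(n)_\bot$ with integer values in $[-M,M]$, where $M$ is given.
\begin{enumerate}
\item[(i)] One can find a point of the optimistic core, or show that it is empty, deterministically with
  $5^n(n+\log M)^{O(\log n)}$ evaluations and bit operations.
\item[(ii)] If $M\geq3n$, deciding whether the optimistic core is nonempty needs $\Omega(3^n/\sqrt n)$
  evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\emptyset\neq S\subsetneq N$, the pairs with first component $S$ form the interval
$[(S,\pi_S^\bot),(S,\pi_S^\top)]$, which is isomorphic to $\Pi(N\setminus S)$. Compute
$w(S):=\max_{\pi\ni S}v(S,\pi)$ by Theorem~\ref{th:main}, or by one evaluation if $|S|=n-1$. The total cost
is as stated, since $\sum_S4^{n-|S|}\leq5^n$. It remains to solve the system $x(N)=v(\top)$, $x(S)\geq w(S)$.
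It has $n$ variables, and a violated constraint can be found by scanning the table of $w$. The ellipsoid
method solves it in time $2^n(n+\log M)^{O(1)}$ \cite{gls88}.

(ii) Let $s:=\lfloor n/3\rfloor$ and $K:=3s+n-1$, so that $2K\leq4n$. Let $\psi_0$ be equal to $4n$ at $\top$, to
$K$ at the co-atoms $(S,\pi_S^\top)$ with $|S|\geq s$, and to 0 elsewhere. Choose $X=(S,\{S,T_1,T_2\})$
uniformly among the embedded subsets with three blocks and $|S|=s$. Let $\psi_X$ be equal to $K$ at $X$ and to
$\psi_0$ elsewhere.

Both functions are nonnegative and nondecreasing. Hence the supermodular inequality holds for any two elements
of which one has value 0. If two incomparable elements have positive values, one of them is a co-atom, so
their join is $\top$ and the inequality follows from $2K\leq4n$. Thus $v_0:=\psi_0-r$ and $v_X:=\psi_X-r$ are
supermodular games, with values in $[-3n,3n]$.

The game $v_0$ has value $3n$ at $\top$, value $3s$ at the co-atoms above, and nonpositive values elsewhere. Its
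optimistic core contains $(3,\ldots,3)$. The game $v_X$ differs from it only at $X$, where $v_X(X)=3s+1$. A point
$x$ of its optimistic core would have $x(S')\geq3s$ for all sets $S'$ of size $s$, with one strict inequality. This
is impossible, since the average of these numbers is $(s/n)x(N)=3s$. The number of choices of $X$ is
\[
\binom ns\big(2^{n-s-1}-1\big)=\Omega(3^n/\sqrt n),
\]
and Lemma~\ref{lem:hide}(ii) applies.
\end{proof}

\section{Concluding remarks}
For games with integer values of polynomial bit length, we now know the order of the exponent in the two
problems considered.
\begin{itemize}
\item Supermodularity lowers the cost of maximization from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$, although the
  lattice has no nonzero additive game. The cost is polynomial in the number of ordinary coalitions.
\item The same holds for deciding whether the optimistic core is nonempty.
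\item The bases remain open. They lie between 2 and 4 for maximization, and between 3 and 5 for the core. An
  algorithm with base 2 on $\Pi(n)$ would close both gaps, by the proof of Theorem~\ref{th:core}(i).
\end{itemize}
Our algorithm uses integrality in Proposition~\ref{prop:cert}(ii). We have not proved that $2^{O(n)}$ evaluations
suffice for the exact maximization of arbitrary real-valued supermodular functions.

\begin{thebibliography}{99}
\bibitem{aig79} M.~Aigner. \emph{Combinatorial Theory}. Springer, 1979.

\bibitem{fmv11} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions.
\emph{SIAM J. Comput.}, 40, 2011.

\bibitem{fkmtt22} S.~Fujishige, T.~Kir\'aly, K.~Makino, K.~Takazawa, and S.~Tanigawa. Minimizing submodular
functions on diamonds via generalized fractional matroid matchings. \emph{J. Combin. Theory Ser. B}, 157, 2022.

\bibitem{fuya99} Y.~Funaki and T.~Yamato. The core of an economy with a common pool resource: a partition function
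form approach. \emph{Int. J. Game Theory}, 28, 1999.

\bibitem{gile91} I.~Gilboa and E.~Lehrer. Global games. \emph{Int. J. Game Theory}, 20, 1991.

\bibitem{gra10} M.~Grabisch. The lattice of embedded subsets. \emph{Discrete Appl. Math.}, 158, 2010.
arXiv:1002.3814.

\bibitem{gls81} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. The ellipsoid method and its consequences in
combinatorial optimization. \emph{Combinatorica}, 1, 1981.

\bibitem{gls88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial
Optimization}. Springer, 1988.

\bibitem{gush87} Y.~Gurevich and S.~Shelah. Expected computation time for Hamiltonian path problem.
\emph{SIAM J. Comput.}, 16, 1987.

\bibitem{iwor09} S.~Iwata and J.~B. Orlin. A simple combinatorial algorithm for submodular function minimization.
In \emph{Proc. 20th ACM-SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{krla08} A.~Krokhin and B.~Larose. Maximizing supermodular functions on product lattices, with application
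to maximum constraint satisfaction. \emph{SIAM J. Discrete Math.}, 22, 2008.

\bibitem{kru11} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: why
convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{kui11} F.~Kuivinen. On the complexity of submodular function minimisation on diamonds.
\emph{Discrete Optim.}, 8, 2011.

\bibitem{lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of
the Art}. Springer, 1983.

\bibitem{miz26} R.~Mizutani. A polynomial time algorithm for minimizing submodular functions on modular lattices.
arXiv:2612.47210, 2026.

\bibitem{nar91} H.~Narayanan. The principal lattice of partitions of a submodular function.
\emph{Linear Algebra Appl.}, 144, 1991.

\bibitem{ros16} G.~Rossi. The geometric lattice of embedded subsets. arXiv:1612.05814, 2016.

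\bibitem{sha71} L.~S. Shapley. Cores of convex games. \emph{Int. J. Game Theory}, 1, 1971.

\bibitem{thlu63} R.~M. Thrall and W.~F. Lucas. $n$-person games in partition function form.
\emph{Naval Res. Logist. Quart.}, 10, 1963.

\bibitem{yeh86} D.~Y. Yeh. A dynamic programming approach to the complete set partitioning problem.
\emph{BIT}, 26, 1986.
\end{thebibliography}

\end{document}
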